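# How Tight Is the Configuration LP for Weighted Sum Edge Coloring?

Claude

*Autonomous unpublished manuscript*

We study the scheduling of unit-length biprocessor jobs so as to minimize total weighted completion time. This is the weighted sum edge coloring problem: split the edges of a multigraph into matchings $M_1,M_2,\ldots$ with $\sum_t t\,w(M_t)$ as small as possible. We determine the rate at which the problem becomes easier as degrees grow.

For every sufficiently large $d$, we construct $d$-regular bipartite multigraphs with edge weights 1 and 2 on which the configuration LP has integrality gap $1+\Omega(d^{-2/3})$. Approximating such instances within a factor $1+\gamma d^{-2/3}$ is NP-hard, for an absolute constant $\gamma>0$. Both bounds are tight up to the constant: on any weighted multigraph the LP can be rounded within a factor $1+O(\mu^{-2/3})$, where $\mu$ is its weighted mean completion time. For unit weights we prove the weaker lower bound $1+\Omega(1/d)$, on bipartite multigraphs of average degree $\Theta(d)$.

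Additional Key Words and Phrases: Edge Scheduling, Configuration LP, Integrality Gap, Hardness of Approximation

## 1. INTRODUCTION

We study biprocessor scheduling of unit jobs under the weighted sum objective. The input is a loopless multigraph $G=(V,E)$ with positive edge weights $w$; vertices are processors and edges are jobs. A *schedule* gives each edge $e$ a slot $f(e)\in\{1,2,\ldots\}$, with different slots for adjacent edges. Its cost is $\sum_e w_ef(e)$, and $opt$ denotes the least possible cost.

With unit weights the problem is APX-hard even on bipartite graphs [Marx 2009]. Bar-Noy et al. [1998] gave a 2-approximation, and Halldórsson, Kortsarz and Sviridenko [2011] lowered the ratio to 1.8298 by rounding a *configuration LP*. They also gave a combinatorial algorithm for simple graphs that extends to weights. On unweighted simple graphs of average degree $\bar d$, its ratio is $1.796+O(\log\bar d/\bar d)$. For bipartite graphs, ratios of $\sqrt2$ with unit weights [Gandhi and Mestre 2009] and 1.796 with general weights [Halldórsson et al. 2003] are known.

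Halldórsson et al. [2011] point out that they know of no integrality gap near their guarantee, and their last bound shows that high degree helps. We ask how much it can help, both for the LP and for arbitrary polynomial-time algorithms.

One might expect the LP to be off by only a constant number of slots per edge. For the makespan objective, its additive gap is at most one by the Goldberg–Seymour theorem [Chen et al. 2019]. For the sum objective on regular bipartite multigraphs with unit weights, it has no gap at all by König's theorem. We show that a second weight value raises the error on these same graphs to order $d^{1/3}$ slots per edge.

*Related problems.* Rohwedder and Schnaars [2025; 2026] consider the more general objective in which groups of edges have weights and completion times. They obtain cost $(2+\epsilon)opt+O(1/\epsilon)W$, where $W$ is the total weight. Our algorithm uses their iterated rounding procedure. Our lower bound starts from the timetable problem of Even et al. [1976], which has been used before to prove hardness of edge scheduling [Jahanjou et al. 2020; Rohwedder and Schnaars 2025]. We amplify its gap using graphs that split into large induced matchings [Ruzsa and Szemerédi 1978].

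### 1.1 Our results

Let $opt^*$ be the value of the configuration LP, which we recall in Section 3. Let $W=w(E)$ and $\mu=opt^*/W$.

THEOREM 1.1. *There is a constant $\gamma>0$ such that, for every integer $d\ge 8640$, the following hold for $d$-regular bipartite multigraphs with weights in $\{1,2\}$.*

(a) *Some instance has $opt\ge(1+\gamma d^{-2/3})\,opt^*$.*

(b) *It is NP-hard to approximate $opt$ within a factor $1+\gamma d^{-2/3}$.*

The exponent is best possible, even without regularity or bipartiteness.

THEOREM 1.2. *For every weighted multigraph, a schedule of cost at most $(1+52\mu^{-2/3})\,opt^*$ can be found in polynomial time. If the weights lie in $[1,2]$ and the average degree is $\bar d$, this factor is at most $1+132\,\bar d^{\,-2/3}$.*

Thus, on multigraphs with weights in $[1,2]$ and average degree at least $d$, the integrality gap is $1+\Theta(d^{-2/3})$. Unless P = NP, so is the best polynomial-time ratio. In particular, the leading constant 1.796 above can be replaced by 1.

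Theorem 1.1 uses both parallel edges and unequal weights. With unit weights our construction gives the following bound, which we do not match.

THEOREM 1.3. *There is a constant $\gamma'>0$ such that, for every integer $d\ge720$, statements* (a) *and* (b) *hold with the factor $1+\gamma'/d$ for unit-weight bipartite multigraphs of maximum degree $d$ and average degree at least $d/2$.*

## 2. AN OVERVIEW OF THE MAIN CONSTRUCTION

The cube root is easiest to see in the algorithm. Cut the roughly $d$ slots into blocks of length $B$, assign edges to blocks according to the LP, and color each block separately. Each block wastes $O(1)$ slots, so an edge is delayed by $O(d/B)$. Forgetting the LP's order inside the blocks costs only $O(B^2/d)$ per edge, since the matchings of a typical block have nearly equal weights. The two losses balance when there are $q\approx d^{1/3}$ blocks of length $q^2$.

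For the lower bound, a typical vertex must therefore waste $\Omega(q)$ slots that the LP does not waste. Repeating an integrality obstruction $q$ times does not achieve this, for two reasons.

First, obstructions on the same vertices can exchange edges, and together they may realize the fractional solution integrally. We prevent this by placing them along induced matchings of an auxiliary graph.

Second, the problem has no time constraints, so nothing keeps an obstruction in its own block. Moving an edge by $q^2$ slots costs about $q^2$, whereas a wasted slot costs about $q^3$. We close this difference with a *timer*, a path of parallel bundles in which $q$ edges of weight 2 must move together. A timer has $O(q)$ vertices but controls $q^2$ edges, so the timers increase the size of the graph by only a constant factor.

## 3. A LOWER BOUND FOR THE CONFIGURATION LP

Let $\Delta$ be the maximum degree. The LP of Halldórsson et al. [2011] has a variable $x_{Mt}\ge0$ for each matching $M$ and each slot $t\le2\Delta-1$. With weights, it reads

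$$
\begin{aligned}
\text{Minimize}\quad & \sum_{t,M}t\,w(M)\,x_{Mt}\\
\text{subject to:}\quad & \sum_M x_{Mt}=1 &&\text{for each } t,\\
& \sum_t\sum_{M\ni e}x_{Mt}=1 &&\text{for each edge } e.
\end{aligned}
$$

Equivalently, we choose vectors $x_t$ in the matching polytope $P$ with $\sum_t x_t=\mathbf 1$, and pay $\sum_t t\,(w\cdot x_t)$. If $G$ is bipartite, $P$ consists of the nonnegative vectors that put load at most 1 on each vertex.

### 3.1 Timetables

A *timetable with $q$ colors* is a bipartite multigraph $H$, with a left and a right side, in which each vertex $v$ has a list $L(v)\subseteq[q]$. A *partial coloring* gives some of the edges $uv$ a color in $L(u)\cap L(v)$, with different colors for adjacent edges. The *deficiency* $\mathrm{def}(H)$ is the least number of edges that a partial coloring leaves uncolored.

A *fractional coloring* consists of numbers $y_{ec}\ge0$, with $y_{uv,c}=0$ unless $c\in L(u)\cap L(v)$, such that

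$$\sum_c y_{ec}=1\ \text{ for each } e,\qquad \sum_{e\ni v}y_{ec}\le1\ \text{ for each } v,c.$$

We call $H$ *tight* if it has a fractional coloring and $|L(v)|=\deg(v)$ for all $v$. In that case

$$\sum_{e\ni v}y_{ec}=1\qquad\text{whenever } c\in L(v). \tag{1}$$

Hence color $c$ appears in exactly $N_c=\sum_e y_{ec}$ lists on each side, and $\sum_cN_c=|E(H)|$.

The following gap version of the timetable problem is proved in the appendix.

LEMMA 3.1. *There is a constant $\delta>0$ such that, among nonempty tight timetables $H_0$ with 12 colors, it is NP-hard to distinguish $\mathrm{def}(H_0)=0$ from $\mathrm{def}(H_0)\ge\delta|V(H_0)|$. Timetables of the second kind exist.*

We now make the deficiency per vertex grow linearly with the number of colors. A matching is *induced* if no other edge joins two of the vertices it covers.

LEMMA 3.2. *Let $H_0$ be a tight timetable with 12 colors, and let $R$ be a bipartite graph whose edges are partitioned into induced matchings $R_1,\ldots,R_k$. One can construct a tight timetable $H_1$ with $12k$ colors such that*

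$$|V(H_1)|\le|V(R)|\,|V(H_0)|\qquad\text{and}\qquad \mathrm{def}(H_1)=|E(R)|\,\mathrm{def}(H_0).$$

PROOF. The vertices of $H_1$ are the pairs $(v,a)\in V(H_0)\times V(R)$ in which $v$ and $a$ are both left or both right. The list of $(v,a)$ is $L(v)\times\{i: R_i\text{ covers }a\}$. For each edge $ab$ of $R$ and each edge $uv$ of $H_0$, with $a$ and $u$ on the left, join $(u,a)$ to $(v,b)$. The degree and the list size of $(v,a)$ both equal $\deg(v)\deg(a)$.

The edges of $H_1$ form one copy of $H_0$ for each edge of $R$. Since the matchings are induced, the only one that covers both ends of an edge $ab\in R_i$ is $R_i$. So in the copy belonging to $ab$, the colors available to $uv$ are exactly $(L(u)\cap L(v))\times\{i\}$.

Copies with the same $i$ share no vertex, and copies with different $i$ share no available color. The copies are therefore colored independently, both integrally and fractionally. □

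We take for $R$ a version of the familiar hypercube example (see [Fox et al. 2017]). Each side consists of all subsets of $[k]$, and $R_i$ joins each left set $A\ni i$ to the right set $A\setminus\{i\}$. If $R_i$ covers both ends of the edge $(A,A\setminus\{j\})$, then $i\in A$ and $i\notin A\setminus\{j\}$, so $j=i$. Thus each $R_i$ is induced, and $|E(R)|/|V(R)|=k/4$.

### 3.2 The construction

Given $d\ge8640$, let $q=12k$ be the largest multiple of 12 with $5q^3\le d$, and let $B=q^2$. Then $d\ge5qB$ and $q\ge(d/40)^{1/3}$.

Start with $H_0$ as in Lemma 3.1, and let $H$ consist of $B$ disjoint copies of $H_1$. Then $H$ is tight and has $q$ colors, and every $N_c$ is divisible by $B$. The two cases of Lemma 3.1 become

$$\mathrm{def}(H)=0\qquad\text{and}\qquad \mathrm{def}(H)\ge\frac{\delta q}{48}\,|V(H)|. \tag{2}$$

For each color $c\in[q]$, put $\tau_c=(3c-2)B$ and

$$I_c=\{\tau_c+1,\ldots,\tau_c+B\},\qquad J_c=\{\tau_c-B+1,\ldots,\tau_c+2B\}.$$

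The windows $J_c$ partition the first $3qB$ slots, and $I_c$ is the middle third of $J_c$. We build $G$ in four steps. A *bundle* is a set of parallel edges.

(i) **The core.** Take $H$. Give each vertex $v$ a *twin* $v'$ on the opposite side, joined to $v$ by a bundle of $d-\deg_H(v)$ *padding edges*.

(ii) **The timers.** Create $N_c/B$ timers of each color $c$. A timer has vertices $z_1,\ldots,z_{4q}$, with odd indices on the left. Each pair $z_{2i-1},z_{2i}$ is joined by a bundle of $d-B$ padding edges. Each pair $z_{2i},z_{2i+1}$ is joined by a bundle of $B$ *links*.

(iii) **The control edges.** Distribute the vertices of $H$ whose lists contain $c$ among the timers of color $c$, giving each timer $B$ left and $B$ right vertices. For each such vertex $v$, add a *control edge* $a(v,c)$ from $v'$ to its timer. It ends at $z_1$ if $v$ is left, and at $z_{4q}$ if $v$ is right.

(iv) **The weights.** Divide each timer of color $c$ into $q$ *cells* of four consecutive vertices. A cell contains two padding bundles and one link bundle. Its $B$ links are *heavy*, and so are $\tau_c$ edges from each of its padding bundles. Heavy edges have weight 2, and all other edges of $G$ have weight 1.

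The multigraph $G$ is bipartite and $d$-regular. Since $|E(H)|\le q|V(H)|/2$, its number of vertices is

$$n=2|V(H)|+4q\,|E(H)|/B\le4|V(H)|. \tag{3}$$

Define the *target*

$$Z=\frac n2\binom{d+1}2+\sum_{\text{cells}}\theta_c,\qquad\text{where }\ \theta_c=\binom{\tau_c+1}2+\binom{\tau_c+B+1}2$$

and $c$ is the color of the cell.

### 3.3 Analysis

*Outline of the proof.* The LP always attains $Z$, and so does a schedule if $H$ can be colored completely (Lemma 3.3). Conversely, a schedule pays for idle slots (Proposition 3.4) and for heavy links outside their windows (Proposition 3.5). If it pays little, then most control edges lie in their windows (Proposition 3.6), and we can read off a good partial coloring of $H$ (Proposition 3.7).

*Proof details.* Throughout, we use the decomposition

$$\mathrm{cost}(f)=\sum_e f(e)+\sum_{e\text{ heavy}}f(e). \tag{4}$$

LEMMA 3.3. *We have $opt^*\le Z$. If $\mathrm{def}(H)=0$, then also $opt\le Z$.*

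PROOF. Let $y$ be a fractional coloring of $H$. In each slot $t\in I_c$, give value $y_{ec}/B$ to each edge $e$ of $H$, and value $1/B$ to each link and control edge of each timer of color $c$. All other values on non-padding edges are zero.

The two ends of any padding bundle now have equal loads in every slot. For $v$ and $v'$, by (1), the load is $1/B$ on each $I_c$ with $c\in L(v)$ and zero elsewhere. In a timer of color $c$, it is 1 on $I_c$ and zero elsewhere. The capacity left at either end in slots $1,\ldots,d$ equals the size of the bundle, so we fill it with the padding edges. In a timer of color $c$, we put the heavy padding in slots $1,\ldots,\tau_c$.

Each of the slots $1,\ldots,d$ now holds a fractional perfect matching, and the heavy edges of a cell contribute $\theta_c$ to the second sum in (4). The cost is $Z$.

Now suppose that $H$ is completely colored, and fix $c$. By tightness, the edges of color $c$ match up all vertices whose lists contain $c$. Form an auxiliary bipartite multigraph with one vertex on each side for each timer of color $c$. An edge $uv$ of color $c$, with $u$ left, joins the left copy of the timer of $u$ to the right copy of the timer of $v$. This multigraph is $B$-regular, so by König's theorem it splits into $B$ perfect matchings. Assign them to the slots of $I_c$.

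In each such slot, schedule every edge $uv$ of its matching together with $a(u,c)$ and $a(v,c)$. Also schedule one edge from each link bundle of each timer of color $c$. These edges form a matching that covers all timers of color $c$. The two ends of every padding bundle are again busy in the same slots, and adding the padding as before gives a schedule of cost $Z$. □

Fix an arbitrary schedule $f$. We use three terms:

- A pair $(z,t)$ is *idle* if $t\le3qB$ and no edge at the vertex $z$ is scheduled in slot $t$.
- A heavy link of a timer of color $c$ is *stray* if its slot is outside $J_c$.
- A control edge $a(v,c)$ is *misplaced* if its slot is outside $J_c$.

PROPOSITION 3.4. *If a vertex $z$ of degree $d$ is in $i$ idle pairs, then $\sum_{e\ni z}f(e)\ge\binom{d+1}2+2qB\,i$.*

PROOF. The number of slots in $[d]$ that $z$ leaves unused equals the number of slots beyond $d$ that it uses. Pair them up. The excess over $\binom{d+1}2$ is the sum of the differences within these pairs. Every difference is positive, and an idle slot gives a difference of more than $d-3qB\ge2qB$. □

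PROPOSITION 3.5. *Let $X,X',Y$ be sets of positive integers with $|X|=|X'|=\tau_c$, $|Y|=B$, and $Y$ disjoint from $X\cup X'$. Then*

$$\sum_{t\in X}t+\sum_{t\in X'}t+\sum_{t\in Y}t\ \ge\ \theta_c+B\,|Y\setminus J_c|.$$

PROOF. Write $\tau=\tau_c$, $\alpha(t)=\max(\tau-t,0)$ and $\beta(t)=\max(\tau+B-t,0)$. For every $t$,

$$t+\alpha(t)\ge\tau,\qquad t+\beta(t)\ge\tau+B,$$

$$t+\alpha(t)+\beta(t)=\tau+B+\mathrm{dist}(t,[\tau,\tau+B]).$$

The distance is at least $B$ when $t\notin J_c$. Sum these three relations over $X$, $X'$ and $Y$, respectively. The right sides add up to at least $\tau^2+(\tau+B)^2+B|Y\setminus J_c|$.

By disjointness, the $\alpha$ terms add up to at most $\sum_{t\ge1}\alpha(t)=\binom\tau2$. Likewise the $\beta$ terms add up to at most $\binom{\tau+B}2$. The claim follows from $s^2-\binom s2=\binom{s+1}2$. □

Let $i_{\rm core}$ and $i_{\rm tim}$ count the idle pairs in the core and in the timers, and let $\sigma$ count the stray links. Sum Proposition 3.4 over all vertices, which counts every edge twice. Apply Proposition 3.5 to the slots of the three groups of heavy edges in each cell. By (4),

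$$\mathrm{cost}(f)\ \ge\ Z+qB\left(i_{\rm core}+i_{\rm tim}+\frac\sigma q\right). \tag{5}$$

Let $p$ be the number of misplaced control edges.

PROPOSITION 3.6. $p\le2(i_{\rm tim}+\sigma/q)$.

PROOF. Consider a timer of color $c$ with $i'$ idle pairs and $\sigma'$ stray links. Call a slot of $J_c$ *active* if both $z_1$ and $z_{4q}$ process control edges in it. Let $g$ be the number of active slots.

Suppose that a link $z_{2j}z_{2j+1}$ is scheduled in a slot $t\in J_c$ in which no vertex of the timer is idle. Then $z_{2j+2}$ is busy but cannot use a padding edge. So it uses a link to $z_{2j+3}$, or a control edge if it is the last vertex. Continuing in both directions shows that $t$ is active.

Hence each of the $q$ heavy link bundles has at most $g+i'$ edges in $J_c$, and $\sigma'\ge q(B-g-i')$. Of the $2B$ control edges of the timer, at least $2g$ lie in $J_c$. So at most $2(B-g)\le2(i'+\sigma'/q)$ are misplaced. Now sum over the timers. □

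PROPOSITION 3.7. $\mathrm{def}(H)\le p+i_{\rm core}$.

PROOF. Give an edge $uv$ of $H$ the color $c\in L(u)\cap L(v)$ if

$$f(uv)=f(a(u,c))=f(a(v,c))\in J_c.$$

The windows are disjoint, so an edge gets at most one color. Two edges of color $c$ at a vertex $v$ would share the slot of $a(v,c)$, which is impossible. So this is a partial coloring.

There are $|E(H)|$ pairs $(u,c)$ with $u$ left and $c\in L(u)$. Say that such a pair *fails* if no edge at $u$ has color $c$. The number of failing pairs equals the number of uncolored edges. Take a failing pair, let $t=f(a(u,c))$, and charge the pair according to the first case that applies.

1. If $a(u,c)$ is misplaced, charge this edge. Otherwise $t\in J_c$.
2. If $(u,t)$ is idle, charge it. Otherwise, since $u'$ is occupied by $a(u,c)$, some edge $uv$ of $H$ is scheduled in slot $t$.
3. If $(v',t)$ is idle, charge it. Otherwise, since $v$ is occupied by $uv$, some control edge $a(v,c')$ is scheduled in slot $t$.
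4. Since $(u,c)$ fails, $c'\ne c$. Thus $a(v,c')$ is misplaced, and we charge it.

Different cases charge different kinds of objects. In each case the charged object determines $t$ and one of $u,v$, and the schedule then determines $u$ and $c$. So nothing is charged twice. □

PROOF OF THEOREM 1.1. By (5) and Propositions 3.6 and 3.7,

$$opt\ \ge\ Z+\frac{q^3}{2}\,\mathrm{def}(H).$$

The fractional solution of Lemma 3.3 has cost $Z$. It schedules $nd/2$ edges of weight at most 2 within $d$ slots. So $Z\le nd^2\le4d^2|V(H)|$, by (3). In the second case of (2), we obtain

$$\frac{opt}{Z}\ \ge\ 1+\frac{\delta q^4}{384\,d^2}\ \ge\ 1+2\gamma d^{-2/3},\qquad\text{where }\ \gamma=\frac{\delta}{768\cdot40^{4/3}}.$$

Since $opt^*\le Z$, this proves (a). In the first case of (2), we have $opt\le Z$. For fixed $d$, both $G$ and $Z$ are computed from $H_0$ in polynomial time, which proves (b). □

**Remark:** The gap instance has exponentially many vertices in $d^{1/3}$, but only because of our choice of $R$. Ruzsa and Szemerédi [1978] give bipartite graphs with $O(k)$ vertices and $k^{2-o(1)}$ edges that split into $k$ induced matchings. Using these in Lemma 3.2, the same proof gives a gap of at least $1+d^{-2/3-o(1)}$ on $O(Bk)=O(d)$ vertices.

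## 4. A MATCHING ALGORITHM

We use the rounding procedure of Rohwedder and Schnaars [2026]. They state it without an objective function, so we prove the version we need in the appendix.

LEMMA 4.1. *Let $b_1,\ldots,b_s$ be positive integers and $\kappa_1,\ldots,\kappa_s$ rational numbers. Suppose that vectors $\xi_j\in b_jP$ satisfy $\sum_j\xi_j=\mathbf1$. In polynomial time one can partition $E$ into sets $E_1,\ldots,E_s$, and each $E_j$ into at most $b_j+24$ matchings, so that*

$$\sum_j\kappa_j\,w(E_j)\le\sum_j\kappa_j\,(w\cdot\xi_j).$$

PROOF OF THEOREM 1.2. Compute an optimal LP solution $(x_t)$, using separation over $P$ [Padberg and Rao 1982]. Let $\omega_t=w\cdot x_t$. Permuting slots preserves feasibility, so optimality implies that $\omega_t$ is non-increasing.

Cut the slots into consecutive blocks $K_1,\ldots,K_s$ with $|K_j|=j^2$, appending empty slots to complete the last block. Let $m_j$ be the mean of the slots in $K_j$. Apply Lemma 4.1 with

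$$b_j=j^2,\qquad \xi_j=\sum_{t\in K_j}x_t,\qquad \kappa_j=m_j+24j.$$

Schedule $E_1,E_2,\ldots$ in turn, giving $E_j$ exactly $j^2+24$ slots. The mean of these slots is $m_j+24j-12<\kappa_j$. As in [Halldórsson et al. 2003], order the matchings of $E_j$ by non-increasing weight. This is no worse than a random order, so $E_j$ costs at most $\kappa_jw(E_j)$.

With $W_j=\sum_{t\in K_j}\omega_t$, the total cost is therefore at most

$$\sum_j(m_j+24j)W_j=opt^*+24\sum_jjW_j+D,\qquad D=\sum_j\sum_{t\in K_j}(m_j-t)\,\omega_t. \tag{6}$$

We now bound $D$. Let $h_j$ be the value of $\omega_t$ in the first slot of $K_j$, and let $h_{s+1}=0$. Within $K_j$, the coefficients $m_j-t$ sum to zero, the positive ones sum to at most $j^4/8$, and $h_{j+1}\le\omega_t\le h_j$. Hence

$$D\le\sum_j\frac{j^4}8(h_j-h_{j+1})=\frac{h_1}8+\sum_j\frac{(j+1)^4-j^4}8\,h_{j+1}\le2\sum_jjW_j.$$

The last step uses $h_1=W_1$, $h_{j+1}\le W_j/j^2$, and $(j+1)^4-j^4\le15j^3$.

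Every $t\in K_j$ satisfies $t\ge1+\sum_{i<j}i^2\ge j^3/8$. By concavity,

$$\sum_jjW_j\le2\sum_tt^{1/3}\omega_t\le2W\mu^{1/3}.$$

So (6) is at most $opt^*+52W\mu^{1/3}=(1+52\mu^{-2/3})\,opt^*$.

Finally, suppose that the weights lie in $[1,2]$. Each vertex has load at most 1 per slot, so

$$opt^*\ge\frac12\sum_v\binom{\deg(v)+1}2\ge\frac{|E|\,\bar d}2.$$

Since $W\le2|E|$, we get $\mu\ge\bar d/4$. The second claim follows because $52\cdot4^{2/3}<132$. □

## 5. UNIT WEIGHTS

PROOF OF THEOREM 1.3. Let $q=12$ and $B=\lfloor d/60\rfloor\ge12$, so that $d\ge5qB$ still holds. Let $H$ consist of $B$ copies of $H_0$. Define the windows, the core and the control edges as in Section 3.2.

A timer of color $c$ now has just four vertices and two bundles, $z_1z_2$ and $z_3z_4$, each with $\tau_c$ edges. Its control edges end at $z_1$ and $z_4$. All weights are 1. There are $2|V(H)|+4|E(H)|/B\le4|V(H)|$ vertices. The $2|V(H)|$ core vertices have degree $d$, so the average degree is at least $d/2$. Put

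$$Z=\frac12\sum_z\binom{\deg(z)+1}2\le2d^2|V(H)|.$$

Schedule the core and the control edges as in Lemma 3.3, and put the bundles of each timer of color $c$ in slots $1,\ldots,\tau_c$. Every vertex $z$ is then fully loaded in slots $1,\ldots,\deg(z)$. Hence $opt^*\le Z$, and $opt\le Z$ if $\mathrm{def}(H)=0$.

Now take any schedule. Apply Proposition 3.5 with $X=X'$ the slots of the bundle $z_1z_2$, and with $Y$ the slots of the control edges at $z_1$. Its left side is the sum of the slots used at $z_1$ plus the sum of those used at $z_2$. Moreover,

$$\theta_c=\binom{\deg(z_1)+1}2+\binom{\deg(z_2)+1}2.$$

The same holds for $z_4$ and $z_3$. Propositions 3.4 and 3.7 apply to the core unchanged. Summing over all vertices and halving gives

$$\mathrm{cost}(f)\ \ge\ Z+qB\,i_{\rm core}+\frac B2\,p\ \ge\ Z+\frac B2\,\mathrm{def}(H).$$

If $\mathrm{def}(H_0)\ge\delta|V(H_0)|$, then $opt/Z\ge1+\delta B/(4d^2)\ge1+\delta/(480d)$. Lemma 3.1 now gives both claims with $\gamma'=\delta/960$. □

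## APPENDIX — Missing Proofs

**Proof of Lemma 3.1.** We use the following result [Feige 1998]. There is an $\epsilon>0$ such that, for 3CNF formulas in which every variable occurs five times, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least an $\epsilon$ fraction of the clauses. We may assume $\epsilon\le1/2$.

Our reduction allows up to six occurrences per variable and repeated literals. It therefore also applies to $(x\vee x\vee x)\wedge(\bar x\vee\bar x\vee\bar x)$, which gives the existence claim. Let the formula have $m$ clauses, and take the colors modulo 12.

*Variables.* Each variable gets a cycle $v_0,\ldots,v_{71}$ with $L(v_i)=\{i-1,i,i+1\}$. The edge $v_iv_{i+1}$ can take color $i$ or $i+1$. If it takes $i+1$, then the next edge must take $i+2$, and so on around the cycle. So the cycle has exactly two complete colorings. One leaves color $i+1$ free at every $v_i$, and we call it *true*. The other leaves $i-1$ free, and we call it *false*.

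*Clauses.* Each clause gets a vertex $C$ whose list contains all 12 colors. For $j=0,1,2$, an *occurrence edge* joins $C$ to a vertex $v_i$ with $i\equiv4j\pmod{12}$ on the cycle of its $j$-th literal. There are six such vertices for each $j$, so different occurrences can use different vertices.

Let $\phi_j\in\{4j-1,4j+1\}$ be the color left free at that vertex when the literal is false. Attach to $C$ a pendant vertex with list $\{\phi_0,\phi_1,\phi_2\}$. The graph is bipartite, with the even cycle vertices and the pendant vertices on one side.

Once the cycles are colored, the colors of the occurrence edges are forced. They do not conflict at $C$, because the six colors $4j\pm1$ are distinct. The pendant edge can then be colored exactly when the clause is satisfied.

*A fractional coloring.* Split each cycle edge evenly between its two colors, each occurrence edge evenly between $4j-1$ and $4j+1$, and each pendant edge evenly among its three colors. Every color has load at most 1 at a cycle vertex and at most $5/6$ at any other vertex.

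*Tightness.* Add a second copy of the whole graph with its sides exchanged. Join each vertex $v$ to its copy by $|L(v)|-\deg(v)$ parallel edges. Any complete coloring of the first copy, integral or fractional, extends to the new graph: repeat it on the second copy, and give the unused color capacity at $v$ to the new edges.

The resulting timetable $H_0$ is tight and has at most $2(72\cdot3m+2m)=436m$ vertices. Its deficiency is zero if the formula is satisfiable.

Conversely, take a partial coloring of $H_0$ and consider the first copy. Set each variable according to its cycle if that cycle is completely colored, and arbitrarily otherwise. Every falsified clause has an uncolored edge at $C$ or on one of its cycles. One edge accounts for at most six clauses. So if every assignment falsifies at least $\epsilon m$ clauses, then $\mathrm{def}(H_0)\ge\epsilon m/6$. Take $\delta=\epsilon/2616$. □

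**Proof of Lemma 4.1.** Write $E(v)$ for the edges at $v$ and $E[S]$ for the edges inside $S$. We use two known results.

- The polytope $P$ is defined by $x\ge0$, the degree inequalities $x(E(v))\le1$, and the inequalities $x(E[S])\le(|S|-1)/2$ for odd sets $S$ [Edmonds 1965]. They can be separated in polynomial time [Padberg and Rao 1982].
- Let $b$ be an integer. A multigraph with maximum degree at most $b-1$ and $|E[S]|\le b(|S|-1)/2$ for all odd $S$ splits into $b$ matchings [Chen et al. 2019]. These can be found in polynomial time [Jing 2023; Chen et al. 2024]. For bipartite or simple graphs, the theorems of König and Vizing suffice.

*Uncrossing.* We also need a standard fact. On the support of a point $x\in P$, the rows of all tight odd sets are spanned by the tight degree rows together with the rows of a maximal laminar family $\mathcal L$ of tight odd sets.

To see this, suppose a tight odd set $S$ crosses some $U\in\mathcal L$, meaning that they intersect and neither contains the other. According as $|S\cap U|$ is odd or even, bound $\chi_{E[S]}+\chi_{E[U]}$ coordinatewise by

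$$\chi_{E[S\cap U]}+\chi_{E[S\cup U]}\qquad\text{or}\qquad\chi_{E[S\setminus U]}+\chi_{E[U\setminus S]}+\sum_{v\in S\cap U}\chi_{E(v)}.$$

In either case the corresponding right sides sum to $(|S|+|U|-2)/2$. So all these inequalities are tight, and the coordinatewise bound is an equality on the support of $x$. Each new set crosses fewer members of $\mathcal L$ than $S$ does (see [Jain 2001]), and the fact follows by induction.

*The procedure.* Treat the entries of the vectors $\xi_j$ as variables. Initially every pair $(v,j)$ is *open*, and the sets $X_j\subseteq E$ are empty. Repeat the following steps until the solution is integral.

1. Find an extreme point minimizing $\sum_j\kappa_j(w\cdot\xi_j)$ subject to the values already fixed and to these constraints:
   - $\xi_j\ge0$ and $\sum_j\xi_j=\mathbf1$;
   - $\xi_j(E(v))\le b_j$ for each open pair $(v,j)$;
   - $\xi_j$, with its entries on $X_j$ replaced by zero, lies in $b_jP$.
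2. Fix all integral variables. Let $F_j$ be the set of edges on which $\xi_j$ is fractional.
3. Close each open pair $(v,j)$ with $|F_j\cap E(v)|\le12$, and add $F_j\cap E(v)$ to $X_j$.

The previous solution always remains feasible, so the objective never increases.

*Termination.* Suppose that $F=\sum_j|F_j|>0$ and that step 3 closes nothing. If $n_j$ pairs $(v,j)$ are open for a given $j$, then $n_j\le2|F_j|/13$. We bound the rank of the tight constraints on the $F$ fractional coordinates.

The equations $\sum_j\xi_j=\mathbf1$ contribute at most $F/2$, since an edge with one fractional coordinate has at least two. For each $j$, the open pairs contribute at most $n_j$.

The constraints of $b_jP$ involve only the fractional edges in $F_j\setminus X_j$, and both ends of these edges are open. So the degree rows of $b_jP$ contribute at most $n_j$. Its laminar rows contribute at most $n_j$ more, because a laminar family on $n_j$ points has at most $n_j$ members of size at least two.

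The rank is thus at most $F/2+6F/13<F$, which is impossible at an extreme point. Hence every round but the last closes a pair, and there are at most $s|V|+1$ rounds.

*The matchings.* Let $E_j$ be the support of the final $\xi_j$. When $(v,j)$ was closed, at most $b_j$ edges at $v$ were fixed to 1 and at most 12 were undecided. So $E_j$ has maximum degree at most $b_j+12$.

An edge of $X_j$ enters it when the first of its ends is closed, with ties ordered arbitrarily. The last vertex of a set $S$ to be closed therefore adds no new edge inside $S$. This gives $|X_j\cap E[S]|\le12(|S|-1)$. For odd $S$, it follows that

$$|E_j\cap E[S]|\le b_j\frac{|S|-1}2+12(|S|-1)=(b_j+24)\frac{|S|-1}2.$$

So $E_j$ can be split into $b_j+24$ matchings in polynomial time. □
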